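\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\lead}{\operatorname{lead}}
\newcommand{\dif}{\operatorname{dif}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{Herds and the Limits of Diversity\\ in Large Population Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Minority Game with two strategies per player, step payoffs and real histories. Some of the $N$ players form a herd that starts without preferences, and only the initial preferences of the others can be set. For fixed memory, and with probability close to one, there is a sharp threshold when the herd is half of the population. Above it, bursts of order $N$ in the imbalance or in the number of switching players recur for ever, whatever the preferences. Below it, a rule in which each player looks only at her own strategies reaches the least possible variance, $\sigma^2=1/4$, in $O(\sqrt N)$ steps. Preferences drawn independently of the strategies fail against every herd of order $N$. We also prove that, for fixed memory, no rule of either kind improves the known trade-off $\sigma T\sim\sqrt N$ between fluctuations and convergence time by more than a constant factor. When the number of histories grows as fast as a small multiple of $N^{1/7}$, the threshold persists for the product of $\sigma$ and the width of the attractor.
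\end{abstract}

\section{Introduction}

Players who learn from one public record tend to change their minds together. When they compete for a resource, such bursts of adaptation waste the resource they are after. The Minority Game (MG) \cite{cz} is the standard model of this maladaptation. When its strategies are simple, the variance $\sigma^2$ of the attendance is of order $N^2$, far above that of coin tossing \cite{savit}.

Biased initial conditions are known to reduce the variance \cite{hc,mc}. Wong, Lim and Luo \cite{wll} gave every player a random initial preference of variance $\rho N$. They found that $\sigma^2/N$ falls as $1/\rho$, while the convergence time $T$ grows as $\rho^{1/2}$ and the variance of wealth as $\rho$. Thus $\sigma T\sim\sqrt N$. Wong, Lim and Gao \cite{wlg1,wlg2} worked out the corrections at very large $\rho$. For memory one they reported that $\sigma^2$ tends to $9/22$, above the ideal value $1/4$ \cite{wlg1}.

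In this paper we ask how far initial preferences can be pushed when the learning rule is left alone. A designer seldom reaches every player, so we let a \emph{herd} start without preferences, as in the original game. For two strategies per player and fixed memory, we show that maladaptive bursts can be removed if the herd is a minority, and cannot if it is a majority, apart from a window of width $O(\sqrt N)$. Preferences that ignore the strategies, such as those of \cite{wll}, are already defeated by a herd of $C\sqrt N$ players. We also show that $\sigma T\sim\sqrt N$ is optimal when each player sees only her own strategies. Our construction attains this trade-off all the way down to $\sigma^2=1/4$.

Previous work on mixed populations changed the way some players decide. Jefferies \emph{et al} \cite{mixed} let a fraction $q$ use their worse strategy with probability $\vartheta$, and their approximate crowd--anticrowd theory multiplies $\sigma$ by $1-2q\vartheta$. Contrarians \cite{contra} and pinned agents in network versions of the game \cite{pin} have also been studied. Cancelling a crowd by an equal anticrowd is an idea that we take from \cite{mixed}. Here, however, everybody always uses her better strategy. An anticrowd cannot follow the herd, so the herd has to be steered to the anticrowd. Our lower bound for a majority herd covers all preferences, including those chosen with full knowledge of the population.

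\section{The Minority Game}

There are $N$ players, with $N$ odd, and $D=2^m$ histories, with $m\ge1$. A history consists of the last $m$ winning decisions. We label the histories $1,\dots,D$ in any order. Player $i$ holds two strategies $a_i,b_i\in\{\pm1\}^D$, all drawn independently and uniformly. Put
\[
\xi_i=(a_i-b_i)/2,\qquad \eta_i=(a_i+b_i)/2 .
\]
Strategy $a_i$ starts ahead of $b_i$ by an odd number $2\theta_i$ of virtual points. We call $\theta_i\in\Z+\frac12$ the \emph{preference}.

Following \cite{wlg2}, let $k^\mu$ be the number of times that $+1$ has won after history $\mu$, less the number of times that $-1$ has. A strategy $a$ has then gained $a\cdot k$ virtual points. Each player uses her strategy with more points, so the total responses to the $D$ histories form the vector
\begin{equation}
A(k)=\sum_{i=1}^N\bigl[\eta_i+\xi_i\sgn(\theta_i+\xi_i\cdot k)\bigr].
\end{equation}
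The game starts from $k(0)=0$ and any history $\mu(0)$. The \emph{imbalance} at time $t$ is the odd integer $A_t=A^{\mu(t)}(k(t))$. The decision $-\sgn A_t$ wins and is appended to the history, and
\begin{equation}
k(t+1)=k(t)-\sgn(A_t)\,e_{\mu(t)} .
\end{equation}
Let $S_t$ be the number of players who switch strategy in this step. We measure maladaptation by the \emph{burst size}
\[
\beta=\limsup_{t\to\infty}\ \max(|A_t|,S_t).
\]

A \emph{cycle} is a periodic orbit of the state $(k,\mu)$. The \emph{convergence time} $T$ is the first time at which a state repeats. For a cycle we use the following quantities.
\begin{itemize}
\item $\sigma^2$ is the variance of the number of players deciding $+1$, which is a quarter of the variance of $A_t$.
\item The \emph{width} $w$ is the largest value of $\|k(t)-k(t')\|_\infty$. It is at most half the period.
\item $K$ is the largest value of $\|k(t)\|_\infty$. For the cycle reached by the game, $K\le T$.
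\end{itemize}
Write $\langle\cdot\rangle$ for the average over a cycle, and $L=\langle|A_t|\rangle$. Since $k$ returns to its starting point, $\langle\sgn A_t\rangle=0$. Hence
\begin{equation}
1\le L=\bigl\langle(A_t-\langle A_t\rangle)\sgn A_t\bigr\rangle\le2\sigma .
\label{Ls}
\end{equation}
Also $2\sigma\le\beta$, so $\beta=1$ gives the least possible variance $\sigma^2=1/4$.

Players $1,\dots,n$ form the \emph{herd}. Their preferences are $\pm\frac12$, set by fair coins. This is the case $R=1$ of \cite{wll}, or the original game with ties broken once and for all. A \emph{rule} sets the other $N-n$ preferences. It is \emph{blind} if they are independent of the strategies and of the herd's coins. It is \emph{local} if $\theta_i$ depends only on $i$, $a_i$, $b_i$ and private randomness. Rules may depend on $N$, $n$ and $m$.

\section{Main Features of the MG with a Herd}

Fix $\varepsilon\in(0,1)$. We begin with blind rules, which include those of \cite{wll,wlg1,wlg2} at every value of the diversity.

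\begin{theorem}\label{blind}
There is a constant $C_\varepsilon$ such that, if $n\ge C_\varepsilon D\sqrt N$, then under any blind rule the game reaches, with probability at least $1-\varepsilon$, a cycle with $\sigma\ge n/(512\sqrt D)$.
\end{theorem}

At fixed memory, blind diversity among $99\%$ of the players therefore leaves $\sigma^2$ of order $N^2$. Against a majority, even full knowledge of the strategies does not remove the bursts.

\begin{theorem}\label{major}
There are constants $C_\varepsilon$ and $c_m>0$ such that, if $2n-N\ge C_\varepsilon\sqrt{ND}$, then with probability at least $1-\varepsilon$ the following hold for all choices of $\theta_{n+1},\dots,\theta_N$ at once.

(a) The burst size satisfies $\beta\ge c_m(2n-N)$.

(b) Every cycle has $\sigma w\ge(2n-N)/(72\,mD^{3/2})$.

(c) If $m=1$, every cycle has $\sigma\ge(2n-N)/64$.
\end{theorem}

Part (a) needs no assumption on the period, or even that a cycle is reached. By (b), if the herd is a fixed fraction above one half and $m$ is fixed, all attractors of bounded period have $\sigma^2$ of order $N^2$. These include the attractors of period $2D$ described in \cite{wll}. A minority herd, on the other hand, can be neutralised completely.

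\begin{theorem}\label{minor}
There is a constant $C=C(m,\varepsilon)$ such that, if $N-2n\ge C\sqrt N$, then for every integer $B\ge1$ some local rule gives, with probability at least $1-\varepsilon$,
\[
T\le CB\qquad\text{and}\qquad 2\sigma\le\beta\le1+C\sqrt N/B .
\]
For $B>C\sqrt N$ this means that $\beta=1$ and $\sigma^2=1/4$.
\end{theorem}

In this construction, $n$ \emph{mirror} players are made to keep the lexicographically smaller of their two strategies. The imbalance that they create teaches the herd, one history after another, to prefer the lexicographically larger one. The herd then freezes, and the two groups cancel up to $O(\sqrt N)$. A few \emph{tuners} remove what is left.

The trade-off in Theorem \ref{minor} cannot be improved, even without a herd.

\begin{theorem}\label{trade}
There is a constant $c=c(m,\varepsilon)>0$ with the following property. Take any $n\ge0$, any blind or local rule, and any numbers $\sigma_0\ge\frac12$ and $K_0\ge1$ with $\sigma_0K_0\le c\sqrt N$. Then the probability that some cycle has $\sigma\le\sigma_0$ and $K\le K_0$ is at most $\varepsilon$.
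\end{theorem}

Suppose that $m$ is fixed, the herd is as in Theorem \ref{minor}, and the game must converge by a deadline $T_0$ larger than a constant. Then the least $\sigma$ that a local rule can guarantee, with a given probability in $(0,1)$, is of exact order
\[
1+\sqrt N/T_0 .
\]
Theorem \ref{trade} also concerns wealth. A player who never switches from strategy $a$ has wealth $a\cdot k$, whose variance over the pool of strategies is $\|k\|_2^2$. A guarantee $\sigma\le\sigma_0$ forces this variance to reach order $N/\sigma_0^2$ on the cycle, which is the scaling seen in \cite{wll}.

The constants in Theorem \ref{minor} are exponential in $D$. A second construction needs only a polynomial population.

\begin{theorem}\label{poly}
For $\delta\in(0,\frac12]$ there is a constant $C=C(\delta,\varepsilon)$ such that, if $n\le(\frac12-\delta)N$ and $N\ge CD^7$, then some local rule gives the following with probability at least $1-\varepsilon$. For all $t\ge N^4$ we have $|A_t|\le CD^{3/2}\ln N$, and the game reaches a cycle with $w\le CD^{3/2}\ln N$.
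\end{theorem}

In this range, $\sigma w=O(D^3\ln^2N)$ is attainable for every fixed herd fraction below one half. For every fixed fraction above one half, Theorem \ref{major}(b) gives $\sigma w=\Omega(N/(mD^{3/2}))$.

\section{Dynamics of the MG}

The main difficulty is that the game sees only one component of $A(k)$ at a time, and chooses that component itself. It might seem efficient because it visits each history only while the corresponding component is small. The first three lemmas limit this possibility. They hold for all strategies and preferences.

\begin{lemma}\label{visits}
(a) If $k$ changes by $v$ during $\tau$ consecutive steps, then each history occurs in at least $\tau/D-m(\|v\|_\infty+1)$ of them.

(b) Let $\Gamma\ge1$ and $z$ be integers. Suppose that from some time on $\|k\|_\infty\le\Gamma$, and $A^\mu(k)<0$ at every visited $k$ with $k^\mu\le z$. Then after $6mD\Gamma$ further steps, $k^\mu\ge z$ for ever. The same holds with the three inequalities on $A^\mu$ and $k^\mu$ reversed.
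\end{lemma}

\begin{proof}
(a) Let $V^\mu$ count the occurrences of $\mu$. History $\nu$ is followed by the outcome $\pm1$ exactly $(V^\nu\pm v^\nu)/2$ times, and the number of entries into $\mu$ differs from $V^\mu$ by at most one. Hence $\|V-\Pi V\|_\infty\le\|v\|_\infty+1$, where $\Pi$ averages over the two predecessors of a history. Now $\Pi$ does not increase the maximum norm, and every component of $\Pi^mV$ equals $\tau/D$. Telescoping gives the claim.

(b) The coordinate cannot step down from $z$, and below $z$ it rises at each occurrence of $\mu$. By (a), there are more than $2\Gamma$ occurrences in $6mD\Gamma$ steps.
\end{proof}

The vector $A(k)$ is the gradient at $k\in\Z^D$ of the convex function
\[
\Phi(k)=\sum_i\bigl[\eta_i\cdot k+|\theta_i+\xi_i\cdot k|\bigr].
\]
If $z\in\Z+\frac12$ and $e\in\{0,\pm1\}$, then $|z+e|-|z|-e\sgn z$ equals $1$ when the sign changes and $0$ otherwise. So $\Phi$ changes by $S_t-|A_t|$ in step $t$, and on a cycle
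\begin{equation}
\langle S_t\rangle=L .
\label{SL}
\end{equation}
This is an exact form of the familiar fact that the regret of following the leader is governed by the number of changes of leader \cite{kv}.

\begin{lemma}\label{two}
Every cycle contains points $k_0,k_1$, at distance $d=\|k_1-k_0\|_\infty\ge1$, such that $\|A(k_0)\|_\infty$ and $\|A(k_1)\|_\infty$ are at most $18\,mD\sigma d$.
\end{lemma}

\begin{proof}
By Eq.~(\ref{SL}), the partial sums of $|A_t|+2S_t-3L$ are periodic. Start at a time $t_0$ at which they are largest. Then, for every $\tau\ge0$,
\begin{equation}
\sum_{t=t_0}^{t_0+\tau}(|A_t|+2S_t)\le3L(\tau+1).
\label{window}
\end{equation}
Take the least $\tau$ such that every history occurs in $[t_0,t_0+\tau]$. Let $k_0=k(t_0)$, and let $k_1$ be a point of this window farthest from $k_0$. Since $\tau\ge1$, we have $d\ge1$. The first $\tau$ steps miss a history, so Lemma \ref{visits}(a) gives $\tau\le mD(d+1)$, and hence $\tau+1\le3mDd$.

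Each component of $A$ equals some $A_t$ in the window, and a switch changes it by at most $2$. By Eq.~(\ref{window}), $\|A\|_\infty\le9mDLd$ throughout the window. Now use Eq.~(\ref{Ls}).
\end{proof}

\begin{lemma}\label{burst}
There is a constant $C_m$ such that, on every trajectory, $|A^\mu(k(t))|\le C_m\beta$ for all large $t$ and all histories $\mu$ that occur infinitely often.
\end{lemma}

\begin{proof}
Classify the vectors $v\in\Z^D$ by the signs, in $\{0,\pm1\}$, of all the products $\xi\cdot v$ with $\xi\in\{0,\pm1\}^D$. There are finitely many classes. Choose a representative of each, and let $G$ be the largest $\ell_1$ norm of a representative.

Let $\dif(k,k')$ count the players who choose differently at $k$ and $k'$, and let $v$ represent $k'-k$. Taking $\xi=e_\mu$ shows that $v$ has the same support as $k'-k$. Each player counted by $\dif(k,k')$ contributes $2|\xi_i\cdot v|\ge2$ to $v\cdot(A(k')-A(k))$, and the others contribute nothing. Therefore
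\begin{equation}
2\dif(k,k')\le G\max_{\mu:\ k^\mu\ne k'^\mu}|A^\mu(k')-A^\mu(k)| .
\label{mono}
\end{equation}

Consider a stretch of steps in which $|A_t|,S_t\le\beta$, and let $U$ be the set of histories occurring in it. Put $g_0=0$ and $g_j=G(3+2g_{j-1})$. We show by induction that, if $|U|\le j$, then $\dif\le g_j\beta$ for any two points of the stretch, including its endpoints. The case $j=0$ is trivial.

Fix $\mu\in U$. Just before and just after a step with history $\mu$, we have $|A^\mu|\le3\beta$. These steps cut the stretch into pieces with at most $j-1$ histories, and within each piece $A^\mu$ varies by at most $2g_{j-1}\beta$. So throughout the stretch
\begin{equation}
|A^\mu|\le(3+2g_{j-1})\beta\qquad(\mu\in U).
\label{ind}
\end{equation}
Only the coordinates in $U$ change, so Eq.~(\ref{mono}) completes the induction.

Since $A_t$ and $S_t$ are integers, $|A_t|,S_t\le\beta$ for all large $t$. The lemma follows from Eq.~(\ref{ind}) with $j=D$.
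\end{proof}

Next we average over the strategies. For a random half-integer $u$ independent of $\xi$, and for $x\in\Z^D$, averaging over $\xi^\mu$ gives
\begin{equation}
\E\bigl[\xi^\mu\sgn(u+\xi\cdot x)\bigr]
=\tfrac12\sgn(x^\mu)\Pr\bigl(|u+Z|<|x^\mu|\bigr),\qquad
Z=\sum_{\nu\ne\mu}\xi^\nu x^\nu .
\label{resp}
\end{equation}
For binomial $u$, a Fourier form of this response appears in \cite{wlg2}. We write $F_B^\mu(x)$ for it when $u$ is uniform on the $2B$ half-integers in $(-B,B)$. The mean response of a herd player is $F_1(k)$.

\begin{lemma}\label{force}
We have $|F_B^\mu(x)|\ge|x^\mu|/\bigl(32(\|x\|_2+B)\bigr)$. If $\|x\|_1\le B$, then $F_B(x)=x/(2B)$.
\end{lemma}

\begin{proof}
Let $h=|x^\mu|\ge1$ and $r=\max(h,B)$. Write $Z=X-X'$, where $X=\frac12\sum_{\nu\ne\mu}a^\nu x^\nu$ and $X'$ is an independent copy. By Chebyshev's inequality, $|X|\le\|x\|_2$ with probability at least $3/4$. Cover this range by at most $2\|x\|_2/r+1$ disjoint half-open intervals of length $r$. By the Cauchy--Schwarz inequality, $X$ and $X'$ fall in the same interval with probability at least $r/(4(\|x\|_2+r))$. In that case $|Z|<r$, and at least $\min(h,B)$ of the $2B$ values of $u$ satisfy $|u+Z|<h$. The first claim follows, because $r\min(h,B)=hB$ and $r\le\|x\|_2+B$.

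The second holds because $\E\sgn(u+z)=z/B$ for integers $|z|\le B$.
\end{proof}

\begin{lemma}\label{noise}
Let $X(k)=\sum_{i\le N}[\phi_i+\psi_i\sgn(\theta_i+\xi_i\cdot k)]$, where $\phi_i,\psi_i\in\{0,\pm1\}^D$ and the tuples $(\phi_i,\psi_i,\theta_i,\xi_i)$ are independent. There is $C_\varepsilon'\ge1$ such that, with probability at least $1-\varepsilon/3$,
\[
\sup_k\|X(k)-\E X(k)\|_\infty\le\Delta:=C_\varepsilon'\sqrt{ND}.
\]
\end{lemma}

\begin{proof}
We use Dudley's bound \cite[Section 8.3]{versh}: if a family of subsets of $\{1,\dots,N\}$ has VC dimension at most $d$, and $\epsilon_i$ are fair signs, then $\E\sup_S|\sum_{i\in S}\epsilon_i|\le C\sqrt{Nd}$. The sets $\{i:\theta_i+\xi_i\cdot k>0\}$ have VC dimension at most $D+1$. After symmetrisation, this gives $\E\sup_k|X^\mu-\E X^\mu|\le C\sqrt{ND}$ for each $\mu$. One player changes the supremum by at most $4$. By the bounded differences inequality, it exceeds its mean by $x\sqrt N$ with probability at most $e^{-x^2/8}$. Take a union bound over $\mu$.
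\end{proof}

\begin{proof}[Proof of Theorem \ref{blind}]
Condition on $\theta_{n+1},\dots,\theta_N$ and apply Lemma \ref{noise} to $A$. By Eq.~(\ref{resp}), no player's mean response to $\mu$ has the sign opposite to $k^\mu$. If $\|k\|_\infty\le1$ and $k^\mu\ne0$, Lemma \ref{force} with $B=1$ therefore gives
\[
\sgn(k^\mu)A^\mu(k)\ge\frac{n}{64\sqrt D}-\Delta\ge\frac{n}{128\sqrt D}.
\]
So a nonzero coordinate returns to zero when its history next occurs. The game stays in $\{0,\pm1\}^D$ and reaches a cycle. Half of the steps of this cycle have $|A_t|\ge n/(128\sqrt D)$, and Eq.~(\ref{Ls}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{major}]
Let $k\in\Z^D\setminus\{0\}$ and $\hat k=k/\|k\|_2$. A herd player follows the sign of $\xi_i\cdot k$ whenever it is nonzero. Hence, for all preferences of the others,
\[
\hat k\cdot A(k)\ge\sum_i\eta_i\cdot\hat k+\sum_{i\le n}|\xi_i\cdot\hat k|-\sum_{i>n}|\xi_i\cdot\hat k| .
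\]
The variable $\xi\cdot\hat k$ has second moment $1/2$ and fourth moment at most $3/4$, so $\E|\xi\cdot\hat k|\ge1/3$ by H\"older's inequality. The right side thus has mean at least $(2n-N)/3$. By symmetrisation and contraction \cite[Theorem 4.12]{lt}, its largest deviation from the mean, over all unit vectors, has expectation at most
\[
\E\Bigl\|\sum_i\eta_i\Bigr\|_2+4\,\E\Bigl\|\sum_i\epsilon_i\xi_i\Bigr\|_2\le5\sqrt{ND}.
\]
By Markov's inequality, with probability at least $1-\varepsilon$,
\begin{equation}
\hat k\cdot A(k)\ge(2n-N)/4\qquad\text{for all }k\ne0\text{ and all preferences.}
\label{pull}
\end{equation}

(a) Let $U$ be the set of histories that occur infinitely often. If $U$ contains every history, apply Lemma \ref{burst} and Eq.~(\ref{pull}) at a late time with $k(t)\ne0$. This gives $\sqrt D\,C_m\beta\ge(2n-N)/4$. Otherwise $\|k(t)\|_\infty\to\infty$ by Lemma \ref{visits}(a), while the coordinates outside $U$ are eventually constant. Their contribution to $\hat k\cdot A$ tends to zero, and the same bound follows.

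(b) One of the two points in Lemma \ref{two} is nonzero, and $d\le w$. Hence $18\,mD^{3/2}\sigma w\ge(2n-N)/4$.

(c) For $m=1$, half of the steps of a cycle change the history. At such a step, $\|A\|_1\le|A_t|+|A_{t+1}|+2S_t$ at both $k(t)$ and $k(t+1)$, and one of these points is nonzero. Averaging over the cycle gives $(2n-N)/8\le4L\le8\sigma$.
\end{proof}

For Theorem \ref{trade}, we show that an efficient cycle forces the convex conjugate of the potential to be strongly curved, at some scale, near a random point. The total curvature available is limited by $K_0$. Controlling such points by a maximal function is a standard device of real analysis.

\begin{proof}[Proof of Theorem \ref{trade}]
Constants may depend on $m$ and $\varepsilon$. Taking $c$ small forces $N$ to be large. Let $J$ be the set of players with $a_i=b_i$. With probability at least $1-\varepsilon/3$ we have $|J|\ge2^{-D-1}N$. Condition on such a set $J$, and on the strategies and preferences of the players outside it. Let $A_0$ and $\Phi_0$ be their contributions to $A$ and $\Phi$. Then
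\[
A(k)=A_0(k)-y,\qquad y=-\sum_{i\in J}a_i .
\]
Since the rule is blind or local, the $a_i$ with $i\in J$ are still independent and uniform. So each value of $y$ has probability at most $CN^{-D/2}$, and $\|y\|_2\le C_1\sqrt N$ with probability at least $1-\varepsilon/3$. Call a possible value of $y$ in this ball \emph{good} if it admits a cycle with $\sigma\le\sigma_0$ and $K\le K_0$. It is enough to show that there are at most $C\sigma_0K_0N^{(D-1)/2}$ good values.

Define a convex function on $\mathbb R^D$ by
\[
\Psi(x)=\max\{k\cdot x-\Phi_0(k):\ k\in\Z^D,\ \|k\|_\infty\le K_0\}.
\]
By convexity of $\Phi_0$, each admissible $k$ attains the maximum at $x=A_0(k)$. The distributional Laplacian of $\Psi$ is a positive measure $\gamma$. Let $\mathcal B(x,h)$ be the Euclidean ball of centre $x$ and radius $h$. Since $\|\nabla\Psi\|_\infty\le K_0$, integration by parts against a cutoff function gives
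\begin{equation}
\gamma(\mathcal B(0,h))\le CK_0h^{D-1}.
\label{mass}
\end{equation}

Let $y$ be good, and let $z$ be any point of the unit cube centred at $y$. Take $k_0,k_1,d$ from Lemma \ref{two}, and put $r=19\,mD^{3/2}\sigma_0d$. The points $x_j=A_0(k_j)$ lie in $\mathcal B(z,r)$. As $d\le2K_0$, we have $r\le\sqrt N$ when $c$ is small.

Let $p$ attain the maximum defining $\Psi(z)$. For $j=0$ or $j=1$, the vector $v=k_j-p$ has $\|v\|_2\ge d/2$. The function $W(x)=\Psi(x)-p\cdot x+\Phi_0(p)$ is nonnegative and vanishes at $z$. It has subgradient $v$ at $x_j$, so
\[
W(x)\ge v\cdot(x-x_j)\ge v\cdot(x-z)-r\|v\|_2 .
\]
Thus $W\ge dr/4$ on a fixed fraction of the sphere of radius $2r$ about $z$. Its mean over this sphere is therefore at least $c_1r^2/\sigma_0$. By Green's formula, the same mean equals
\[
\frac1{|\mathbb S^{D-1}|}\int_0^{2r}\frac{\gamma(\mathcal B(z,h))}{h^{D-1}}\,dh .
\]
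It follows that $\gamma(\mathcal B(z,h))\ge c_2h^D/\sigma_0$ for some $h\le2r$.

All these balls lie in $\mathcal B(0,(C_1+3)\sqrt N)$. Let $\gamma'$ be the restriction of $\gamma$ to that ball. The Hardy--Littlewood inequality \cite[Theorem 7.4]{rudin} says that the set of $z$ with $\sup_h\gamma'(\mathcal B(z,h))/h^D\ge\alpha$ has volume at most $C\gamma'(\mathbb R^D)/\alpha$. By Eq.~(\ref{mass}), the unit cubes around good values have total volume at most $C\sigma_0K_0N^{(D-1)/2}$, as required.
\end{proof}

\section{Dynamics of the Steered Herd}

Let $\lead(\xi)$ be the first nonzero entry of $\xi$. Say that $\mu$ \emph{dominates} at $k$ if $k^\mu>\sum_{\nu>\mu}|k^\nu|$. If $1,\dots,j$ all dominate, then every herd player whose first nonzero entry has index at most $j$ satisfies
\begin{equation}
\sgn(\theta_i+\xi_i\cdot k)=\lead(\xi_i).
\label{frozen}
\end{equation}

\begin{lemma}\label{dom}
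(a) If $\mu$ dominates at $k$, then $F_1^\mu(k)\ge2^{-\mu}$.

(b) If $0\le j<\mu$ and $1,\dots,j$ dominate at $k$, then $|F_1^\mu(k)|\le2^{-j-1}$.
\end{lemma}

\begin{proof}
(a) With probability $2^{1-\mu}$, all entries of $\xi$ before $\mu$ vanish. In that case $|u+Z|<k^\mu$ in Eq.~(\ref{resp}).

(b) For the players covered by Eq.~(\ref{frozen}), the choice does not depend on $\xi^\mu$, so their mean response vanishes. The others have probability $2^{-j}$, and $\E|\xi^\mu|=\frac12$.
\end{proof}

Part (a) will stop each coordinate from overshooting, whatever the earlier ones do. Part (b), with $j=\mu-1$, lets a coordinate grow once the earlier ones are in place. Together they give $F_1^\mu=2^{-\mu}$ when $1,\dots,\mu$ dominate.

Both constructions use integers $B\ge1$ and $1\le j\le\ell\le D$, and a target vector $\kappa$ given by
\[
\kappa_\mu=4^{\ell+1-\mu}B\quad(\mu\le\ell),\qquad\kappa_\mu=0\quad(\mu>\ell).
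\]
Note that $\sum_{\nu>\mu}\kappa_\nu<\kappa_\mu/3$ for $\mu\le\ell$. Put $\Theta=2\kappa_1+\frac12$. The game will stay in a box where $\|k\|_1<\Theta$, so players with preference $\pm\Theta$ never switch.

There are $n$ mirror players. A mirror player takes $\theta_i=-\Theta\lead(\xi_i)$ if $\xi_i$ has a nonzero entry among its first $j$, and $\theta_i=\Theta$ otherwise. Her mean response to $\mu$ is $-2^{-\mu}$ for $\mu\le j$, and $0$ for $\mu>j$.

\begin{proof}[Proof of Theorem \ref{minor}]
Take $j=\ell=D$. Among the other $N-2n$ players, set aside $M=\lceil2^{D+1}\Delta\rceil$. One of these becomes a \emph{tuner} for $\mu$ if $\xi_i=\pm e_\mu$, which has probability $2^{-D}$. She then draws a threshold $u_i$ uniformly from the half-integers in $(\kappa_\mu-B,\kappa_\mu+B)$, and takes $\theta_i=-\xi_i^\mu u_i$. All remaining players take $\theta_i=\Theta$.

In the box $Q=\prod_\mu[0,\kappa_\mu+B]$ we have
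\begin{equation}
A^\mu(k)=n\bigl(F_1^\mu(k)-2^{-\mu}\bigr)+\sum_{\text{tuners for }\mu}\sgn(k^\mu-u_i)+Y^\mu(k),
\label{dec}
\end{equation}
where $Y$ has mean zero and does not involve the thresholds. Apply Lemma \ref{noise} with $\psi_i=0$ for the tuners. With probability at least $1-\varepsilon/3$, it gives $\|Y\|_\infty\le\Delta$ on $Q$. The number $q_\mu$ of tuners for $\mu$ is binomial with mean at least $2\Delta$. For large $C$, and hence large $N$, all the $q_\mu$ exceed $\Delta$ with probability at least $1-\varepsilon/3$. Fix strategies and herd coins for which both events hold.

\emph{Confinement.} In $Q$, the index $\mu$ dominates whenever $k^\mu\ge\kappa_\mu-B$, because
\[
\sum_{\nu>\mu}(\kappa_\nu+B)<\tfrac5{12}\kappa_\mu<\kappa_\mu-B .
\]
At $k^\mu=\kappa_\mu+B$, Lemma \ref{dom}(a) gives $A^\mu\ge q_\mu-\Delta>0$. At $k^\mu=0$ we have $F_1^\mu=0$, so $A^\mu<0$. Hence the game never leaves $Q$.

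\emph{Steering.} Suppose that, from some time on, $k^\nu\ge\kappa_\nu-B$ for all $\nu<\mu$. By Lemma \ref{dom}(b), the first term of Eq.~(\ref{dec}) is then at most zero. So $A^\mu\le-q_\mu+\Delta<0$ whenever $k^\mu\le\kappa_\mu-B$. By Lemma \ref{visits}(b), $k^\mu\ge\kappa_\mu-B$ permanently after $O(B)$ more steps. Applying this for $\mu=1,\dots,D$, all indices dominate after $O(B)$ steps, and the whole herd is frozen by Eq.~(\ref{frozen}).

\emph{Tuning.} Now the first term of Eq.~(\ref{dec}) vanishes, and $Y^\mu$ is a constant with $|Y^\mu|<q_\mu$. Since $A^\mu$ is odd, $p=(q_\mu-Y^\mu+1)/2$ is an integer in $[1,q_\mu]$, and
\[
A^\mu(k)=2\bigl(\#\{\text{tuners for }\mu\text{ with }u_i<k^\mu\}-p\bigr)+1 .
\]
Let $u^*_\mu$ be the $p$-th smallest threshold. By Lemma \ref{visits}(b), after $O(B)$ more steps each $k^\mu$ stays in $\{u^*_\mu\pm\frac12\}$. Only $D2^D$ states remain, so $T=O(B)$. If $X_\mu$ other tuners for $\mu$ share the threshold $u^*_\mu$, then $\beta\le1+2\max_\mu X_\mu$.

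To bound $X_\mu$, generate the thresholds from independent uniform variables on $[0,1]$, cut into $2B$ equal cells. The rank $p$ does not depend on these variables. Given the $p$-th smallest value $U$, the $p-1$ smaller values are uniform on $[0,U]$. For $p\ge2$ we have $\E[1/U]=q_\mu/(p-1)$, so on average at most $q_\mu/(2B)$ of them lie within $1/(2B)$ of $U$. The same holds for the larger values. Thus $\E\sum_\mu X_\mu\le M/B$. By Markov's inequality, $\beta\le1+6M/(\varepsilon B)$ with probability at least $1-\varepsilon/3$, and $M=O(\sqrt N)$.
\end{proof}

When $N$ is polynomial in $D$, there are typically no players with $\xi_i=\pm e_\mu$. Instead we use tuners with broadly spread preferences, as in \cite{wll}, but centre them on $\kappa$.

\begin{proof}[Proof of Theorem \ref{poly}]
Constants may depend on $\delta$ and $\varepsilon$. Take
\[
B=N,\qquad j=\min\{D,\lceil\log_2(96D/\delta)\rceil\},\qquad
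\ell=\min\{D,\lceil\log_2(3N/\varepsilon)\rceil\}.
\]
Then $j\le\ell$ and $\kappa_1=O(N^3)$. All the $M=N-2n\ge2\delta N$ remaining players are tuners. They take $\theta_i=u_i-\xi_i\cdot\kappa$, with $u_i$ uniform on the half-integers in $(-B,B)$.

Put $x=k-\kappa$ and $r=\lceil\kappa_j/(4D)\rceil\le\kappa_j/(2D)$, and let $Q=\prod_\mu[-r,\kappa_\mu+r]$. On the event of Lemma \ref{noise}, for all $k\in Q$,
\begin{equation}
\bigl|A^\mu(k)-I^\mu(k)-MF_B^\mu(x)\bigr|\le\Delta,\qquad
I^\mu(k)=n\bigl(F_1^\mu(k)-2^{-\mu}\mathbf 1_{\mu\le j}\bigr).
\label{dec2}
\end{equation}

\emph{Confinement and steering.} In $Q$ we have $\|x\|_2+B\le3\kappa_1$. If $|x^\mu|\ge r$, Lemma \ref{force} gives
\begin{equation}
M|F_B^\mu(x)|\ge\frac{M}{96\,D\,4^j}>\Delta .
\label{beat}
\end{equation}
The last inequality uses $4^j=O(D^2)$ and $N\ge CD^7$. Since $Dr\le\kappa_j/2$, an index $\mu\le j$ dominates in $Q$ whenever $k^\mu\ge\kappa_\mu-r$.

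At $k^\mu=-r$ we have $I^\mu\le0$ by Eq.~(\ref{resp}). At $k^\mu=\kappa_\mu+r$ we have $I^\mu\ge0$, by Lemma \ref{dom}(a) if $\mu\le j$ and by Eq.~(\ref{resp}) otherwise. So Eqs.~(\ref{dec2}) and (\ref{beat}) keep the game in $Q$.

If $\mu\le j$ and all earlier indices dominate, then $I^\mu\le0$, so $A^\mu<0$ whenever $k^\mu\le\kappa_\mu-r$. After $j$ uses of Lemma \ref{visits}(b), the indices $1,\dots,j$ dominate for ever. Lemma \ref{dom} then gives $I^\mu=0$ for $\mu\le j$, and $|I^\mu|\le n2^{-j-1}\le M/(384D)$ for $\mu>j$. By Eq.~(\ref{beat}), also $\Delta<M/(384D)$.

\emph{Approach to the target.} Suppose that from some time on $\|x\|_\infty\le h$, for an integer $h>B/D$. If $|x^\mu|\ge\lfloor h/2\rfloor$, then
\[
M|F_B^\mu(x)|\ge\frac{Mh/3}{32(\sqrt D\,h+Dh)}\ge\frac{M}{192D}>|I^\mu|+\Delta .
\]
So $A^\mu$ has the sign of $x^\mu$, and Lemma \ref{visits}(b) replaces $h$ by $\lfloor h/2\rfloor$. After $O(\ln N)$ rounds, the game stays in the cube $Q'=\{k:\|x\|_\infty\le B/D\}$.

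In $Q'$ the indices $1,\dots,\ell$ dominate. With probability at least $1-\varepsilon/3$, no herd player has a nonzero $\xi_i$ whose first $\ell$ entries vanish. On this event only tuners can switch in $Q'$.

\emph{Tuning.} By Lemma \ref{force}, the mean response of the tuners in $Q'$ is $\lambda x$, with $\lambda=M/(2B)\in[\delta,\frac12]$. Take lattice points $k,k'\in Q'$, and let $h=\|k-k'\|_\infty$. A tuner chooses differently at them with probability at most $\E|\xi\cdot(k-k')|/(2B)\le h\sqrt D/(2B)$. The tuners' contribution to $A^\mu(k)-A^\mu(k')$ is thus a sum of independent terms bounded by $2$, with total variance at most $2h\sqrt D$.

Apply Bernstein's inequality and a union bound over at most $D(3N)^{2D}$ triples $(\mu,k,k')$. Put $H=D^{3/2}\ln N$. With probability at least $1-1/N$, all triples satisfy
\[
\bigl|A^\mu(k)-A^\mu(k')-\lambda(k^\mu-k'^\mu)\bigr|\le e(h):=C_2\bigl(\sqrt{hH}+H\bigr).
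\]

Suppose that the rest of the trajectory has diameter at most $h$ in the maximum norm. Let $k'$ be its first point, and put $z=k'-A(k')/\lambda$. Then $|A^\mu(k)-\lambda(k^\mu-z^\mu)|\le e(h)$ along it. By Lemma \ref{visits}(b), after one more round we have permanently
\[
\|k-z\|_\infty\le e(h)/\lambda+1,\qquad\|A(k)\|_\infty\le2e(h)+1 .
\]
The diameter is therefore halved as long as $h\ge C_3H$. After $O(\ln N)$ rounds, both the diameter and $\|A\|_\infty$ are $O(H)$. The trajectory is bounded, so it reaches a cycle.

There are $O(\ln N)$ rounds in all, each of $O(mD\kappa_1)$ steps. The total is $O(mDN^3\ln N)$, which is at most $N^4$ when $C$ is large.
\end{proof}

\section{Conclusion}

We have identified limits on what initial preferences can achieve in the MG with two strategies per player and fixed memory. The relation $\sigma T\sim\sqrt N$ found in \cite{wll} is optimal, up to a constant factor, among all blind and local rules. The gain from looking at one's own strategies lies elsewhere. It raises the size of the herd that can be tolerated from $O(\sqrt N)$ to $N/2-O(\sqrt N)$, and it allows the variance $1/4$ to be reached. Against a fixed fraction above one half, no preferences remove bursts of order $N$.

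Three questions are left open. For a majority herd and $m\ge2$, our bounds do not exclude a very long cycle whose bursts are so rare that its variance is small. We have not determined how the constant in Theorem \ref{trade} depends on $m$. Finally, the lower bound for a majority herd needs only $N\ge CD$, whereas the construction needs $N\ge CD^7$, and we do not know whether the threshold persists when $N$ is proportional to $D$.

\end{document}
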